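# Causal mediation analysis of cluster-randomized trials with subsampled clusters: minimax rates and optimal sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods for indirect and spillover mediation effects in cluster-randomized trials treat the measured individuals as the whole cluster. Often they are a small sample of it, and most of the mediators that spill over are never recorded. We determine what such a trial can learn and how it should allocate its measurements. Consider $K$ large clusters and nuisance functions of Hölder smoothness $s\ge 1/2$. If at most $n$ individuals are measured per cluster, the natural direct, natural indirect, individual and spillover mediation effects are not identified, and their minimax error has exact order $K^{-1/2}+n^{-2s}+(n\log K)^{-s}$. If only the average number measured is limited to $n$, the exact order is $K^{-1/2}+(Kn)^{-4s/(4s+5)}$. Equal allocation is therefore suboptimal by a polynomial factor, and a bounded average sample size permits root-$K$ estimation if and only if $s\ge 5/4$. For $s>5/4$, a heavy-tailed allocation with finite mean gives asymptotically normal estimators whose variance is arbitrarily close to that under a census of every cluster.

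## 1. Introduction

A cluster-level intervention can change a person's outcome through that person's own mediator or through the mediators of other cluster members. VanderWeele et al. (2013) separated these pathways in cluster-randomized trials (CRTs) by splitting the natural indirect effect (NIE) into an individual mediation effect (IME) and a spillover mediation effect (SME). Cheng and Li (2026) developed the semiparametric efficiency theory for these effects and for the natural direct effect (NDE). Later work covers multiple mediators (Ohnishi and Li, 2025), post-treatment confounding (Ham et al., 2026) and sensitivity analysis (Ohnishi et al., 2026).

These methods require the mediator of every person who can influence an outcome. Trials that randomize villages or clinics usually measure a sample from each. This is harmless for the total effect, but for mediation it replaces the exposure of interest by a noisy proxy. The resulting attenuation is well known in linear models, where corrections exist (Lüdtke et al., 2008; Preacher et al., 2010; Sojourner, 2013). To our knowledge, the nonparametric problem has not been solved. Nor is it known whether the usual advice to sample equally from all clusters (Raudenbush, 1997; van Breukelen et al., 2007) is right for mediation.

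This article answers both questions. First, we show that bounded samples do not identify the mediation effects, and we find the exact minimax rate under equal allocation. Second, we find the exact minimax rate over all allocations chosen before data collection. The optimal design measures a few people in most clusters and many people in a few. Finally, we show that such a design supports Wald inference, with nearly the precision of a census, at a bounded average cost per cluster.

Several ingredients come from other fields. The resolution $\min\{n,(n\log K)^{1/2}\}$ appears in the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019), and Lee and Valiant (2021) studied adaptive allocation of tosses among coins. Randomized levels of accuracy come from multilevel simulation (Giles, 2008; Rhee and Glynn, 2015), where the function being averaged is known. Here it must be learned from the same subsampled data. Our second-order expansion and mixture lower bound follow the theory of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Robins et al., 2008).

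## 2. Preliminaries

### 2.1 Notations and data structure

We consider $K\ge2$ clusters with treatments $A_i\in\{0,1\}$. Each cluster is a large population, idealized as infinite until Section 4.5. The populations are independent and identically distributed, and may carry cluster-level random effects in both the mediator and the outcome.

A cluster member has a baseline covariate $X$ in a finite set $\mathcal X$, which may include cluster characteristics. The member has potential mediators $M(a)\in\mathcal M=\{0,1/D,\dots,1\}$, where $D=1$ gives a binary mediator. Let $U(a)$ be the mean of $M(a)$ over the cluster. The potential outcome $Y(a,m,u)\in[0,1]$ depends on the treatment, the member's own mediator and the cluster mean. This is the large-cluster form of the summary model in Section 4.1 of Cheng and Li (2026).

A *design* is a vector $(n_1,\dots,n_K)$ of positive integers. It may be random, but it is independent of the populations and the treatments. In cluster $i$ we observe $A_i$ and the triples $(X_{ir},M_{ir},Y_{ir})$ of $n_i$ members drawn independently from its population. The cluster mean is not observed.

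### 2.2 A motivating application

Cheng and Li (2026) reanalyzed the *Red de Protección Social* trial, using 449 children from 42 comarcas and a dietary diversity score with $D=12$. Their spillover estimates were close to zero. However, the diets that may influence a household are those of the whole comarca, and only about eleven observations per comarca entered the analysis. Even if these were a random sample, one would need to know how much they can say about the comarca-wide pathway, and how a future trial should sample.

## 3. Causal estimands, assumptions, and identification

For a random member of a random cluster, define
$$\theta(a,a^*)=\mathbb E\,Y\{a,M(a^*),U(a^*)\},\qquad \tau=\mathbb E\,Y\{1,M(1),U(0)\}.$$
The four *mediation effects* are
$$\begin{aligned}\text{NIE}&=\theta(1,1)-\theta(1,0),&\text{NDE}&=\theta(1,0)-\theta(0,0),\\ \text{SME}&=\theta(1,1)-\tau,&\text{IME}&=\tau-\theta(1,0).\end{aligned}$$
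Let $\kappa_a(x,m,u)$ be the joint density of $\{X,M(a),U(a)\}$, and let $\eta(x,m,u)=\mathbb E\{Y(1,m,u)\mid X=x\}$. For a function on $[0,1]$, the Hölder norm $\|\cdot\|_{(s)}$ is the sum of the suprema of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the last derivative.

**Assumption 1** (*Consistency and randomization*). $M=M(A)$, $U=U(A)$ and $Y=Y(A,M,U)$. The $A_i$ are independent Bernoulli$(\pi)$ variables, $0<\pi<1$, independent of the populations.

**Assumption 2** (*Sequential ignorability*). $Y(1,\cdot,\cdot)\perp\{M(0),M(1),U(0),U(1)\}\mid X$.

**Assumption 3** (*Between-individual cross-world independence*). $M(1)\perp U(0)\mid X$.

**Assumption 4** (*Smoothness and overlap*). For all $x$ and $m$, the functions $\kappa_0(x,m,\cdot)$, $\kappa_1(x,m,\cdot)$ and $\eta(x,m,\cdot)$ have $\|\cdot\|_{(s)}\le\Gamma$. Also $\Pr(X=x)\ge1/\Gamma$, and $\kappa_1(x,m,u)\ge1/\Gamma$ whenever $\sum_{m'}\kappa_0(x,m',u)>0$.

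Assumptions 1–3 are the counterparts of those in Cheng and Li (2026), so any new difficulty is due to subsampling. Assumption 3 is needed only for $\tau$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4. Throughout, $s\ge1/2$, and $\Gamma$ exceeds a constant determined by $(s,D,|\mathcal X|)$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(s,\Gamma,\pi,D,|\mathcal X|)$.

**Theorem 1.** *(i) For every law in $\mathcal P$, $\theta(a,a)=\mathbb E(Y\mid A=a)$ and*
$$\theta(1,0)=\sum_{x,m}\int\eta(x,m,u)\kappa_0(x,m,u)\,du,\qquad \tau=\sum_{x,m}\Pr(M=m\mid X=x,A=1)\,\Psi_{xm},$$
*where $\Psi_{xm}=\int\eta(x,m,u)\sum_{m'}\kappa_0(x,m',u)\,du$.*

*(ii) If the $n_i$ are drawn from a distribution with unbounded support, all four effects are identified.*

*(iii) If $n_i\le n$ for all $i$, there are two laws in $\mathcal P$ with the same observed-data distribution under which each of the four effects differs by at least $cn^{-2s}$.*

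Part (iii) shows that recruiting more clusters cannot compensate for subsampling. Part (ii) suggests varying the sample size, but does not say whether this can be done at a reasonable cost. All proofs are in the Web Appendices below.

## 4. Minimax estimation and sampling design

For a mediation effect $\zeta$, the *minimax error* of a design is the infimum of all $\epsilon$ for which some estimator satisfies
$$\sup_{\mathcal P}\Pr(|\widehat\zeta-\zeta|>\epsilon)\le0.05 .$$
It is the smallest half-length of a uniformly valid, fixed-length 95% confidence interval. Let $R_{\max}(K,n)$ be its infimum over designs with all $n_i\le n$. Let $R_{\rm mean}(K,n)$ be its infimum over designs with $\mathbb E\sum_in_i\le Kn$.

### 4.1 A second-order estimator for subsampled clusters

Stack the functions $\kappa_0$, $\kappa_1$ and $\nu=\eta\kappa_1$, over all $(x,m)$, into a vector $g(u)=\{g_v(u)\}$. Each component has an arm $a_v$ and an observed *mark* $Z_v\in[0,1]$ such that
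$$\mathbb E\{Z_v\,\phi(U)\mid A=a_v\}=\int g_v\phi\quad\text{for all bounded }\phi .$$
The mark is $\mathbb I(X=x,M=m)$ for $\kappa_a$, and $Y\,\mathbb I(X=x,M=m)$ for $\nu$.

Fix a smooth function $\rho\ge1/(4\Gamma)$ with $\rho(t)=t$ for $t\ge1/(2\Gamma)$. By overlap, $\eta$ can be replaced by $\nu/\rho(\kappa_1)$ in Theorem 1(i). Hence $\theta(1,0)$ and each $\Psi_{xm}$ have the form
$$\Psi=\int_0^1F\{g(u)\}\,du$$
for a known, infinitely differentiable $F$. The remaining quantities in Theorem 1(i) are means or ratios of means. We estimate them by averaging within clusters and then across clusters.

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Put
$$\lambda_{n,j}=\prod_{i=1}^j\frac{n+1-i}{n+1+i}\quad(j\le n),\qquad\lambda_{n,j}=0\quad(j>n).$$
The next result restates the classical spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic, 1981).

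**Proposition 1.** *Let $S\sim\mathrm{Bin}(n,u)$. For $j\le n$ there is a unique function $\widehat P_{n,j}$ with $\mathbb E_u\widehat P_{n,j}(S)=P_j(u)$ for all $u$. For all real $z_j$,*
$$\int_0^1\mathbb E_u\Big\{\sum_jz_j\widehat P_{n,j}(S)\Big\}^2du=\sum_j\frac{z_j^2}{\lambda_{n,j}} .$$
*Moreover $\lambda_{n,j}\le e^{-j(j+1)/(n+1)}$, and $\lambda_{n,j}\ge e^{-2j(j+1)/(n+1)}$ when $j\le(n+1)/2$.*

Draw independent $\xi_{ir}\sim\text{Bernoulli}(M_{ir})$. Given the cluster, these are independent Bernoulli$(U_i)$ variables. For $j<n_i$ define the score
$$t_{ivj}=\frac1{n_i}\sum_{r=1}^{n_i}Z_{v,ir}\,\widehat P_{n_i-1,j}\Big(\sum_{r'\ne r}\xi_{ir'}\Big).$$
Given the cluster, the two factors in each summand are independent. The density of $U$ is bounded, so Jensen's inequality and Proposition 1 give, conditionally on $n_i$ and $A_i=a_v$,
$$\mathbb E\,t_{ivj}=\langle g_v,P_j\rangle,\qquad\mathbb E\Big(\sum_jz_jt_{ivj}\Big)^2\lesssim\sum_j\frac{z_j^2}{\lambda_{n_i-1,j}}.\tag{1}$$
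Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L_2[0,1]$ inner product and norm. Thus a cluster carries substantial information about degree $j$ once about $j^2$ of its members are measured.

Let $\Pi_k$ be the projection onto polynomials of degree below $k$. Write $k_\ell=2^\ell$, $J_0=\{0\}$ and $J_\ell=\{j:k_\ell/2\le j<k_\ell\}$. Fix cutoffs $k'\le k=2^L$, both powers of two. The estimator has three steps.

1. Split each arm into four folds. In fold $b=0,\dots,3$, average the scores to obtain an unbiased estimator $\widetilde g^{(b)}$ of $\Pi_kg$. The weights depend on the design and are given below.
2. Let $\widehat g$ be the $L_2$ projection of $\Pi_{k'}\widetilde g^{(0)}$ onto a fixed Hölder ball that contains $g$ for every law in $\mathcal P$.
3. Set
$$\widehat\Psi=\int\Big\{F(\widehat g)+\nabla F(\widehat g)^T(\widetilde g^{(1)}-\widehat g)+\tfrac12(\widetilde g^{(2)}-\widehat g)^T\nabla^2F(\widehat g)(\widetilde g^{(3)}-\widehat g)\Big\}du.\tag{2}$$

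### 4.2 Equal sample sizes

When all $n_i=n$, we take $\widetilde g_v^{(b)}$ to be the average of $\sum_{j<k}t_{ivj}P_j$ over the clusters of arm $a_v$ in fold $b$.

**Theorem 2.** *For each mediation effect, all $K\ge2$ and all integers $n\ge1$,*
$$R_{\max}(K,n)\asymp K^{-1/2}+n^{-2s}+(n\log K)^{-s}.$$
*The rate is attained by the design $n_i=n$ and the estimator based on (2).*

The first term is the error under a census. The second is the loss of identification, and shows that the order in Theorem 1(iii) is sharp. The third reflects features of the mediator distribution that are identified but cannot be estimated from $K$ clusters. Root-$K$ accuracy requires $n\gtrsim K^{1/(2s)}/\log K$, which grows polynomially however smooth the nuisance functions are.

### 4.3 Optimal unequal sample sizes

In a *multilevel design*, each cluster independently draws a level $\ell$ with probability $q_\ell$, and $4^\ell+1$ of its members are measured. With the remaining probability it receives no level, and one member is measured. We take $\widetilde g_v^{(b)}$ to be the average, over the clusters of arm $a_v$ in fold $b$, of
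$$\sum_{\ell\le L}\frac{\mathbb I(\text{cluster }i\text{ has level }\ell)}{q_\ell}\sum_{j\in J_\ell}t_{ivj}P_j.\tag{3}$$

**Theorem 3.** *For each mediation effect, all $K\ge2$ and all $n\ge2$,*
$$R_{\rm mean}(K,n)\asymp K^{-1/2}+(Kn)^{-4s/(4s+5)}.$$
*The rate is attained by a multilevel design and the estimator based on (2). In particular, root-$K$ estimation is possible with a bounded average sample size if and only if $s\ge5/4$.*

The gain has a simple source. Fine features of $g$ must be estimated to remove bias, but they contribute little to the effect, so a few intensively measured clusters suffice for them. Equal allocation pays for fine resolution in every cluster. The exponent $4s/(4s+5)$ is that of a quadratic functional in a deconvolution problem of ill-posedness one (Butucea, 2007). Varying the sample size thus turns an exponentially ill-posed problem into a mildly ill-posed one.

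Table 1 follows from Theorems 2 and 3. Its last row minimizes the two rates under a total cost $B$, with fixed positive costs per cluster and per individual. For $s=1$, the average sample size needed for root-$K$ accuracy falls from $K^{1/2}/\log K$ to $K^{1/8}$. For $s=2$, it falls from $K^{1/4}/\log K$ to a constant.

**Table 1.** Exact orders under equal and optimal allocation.

| | Equal | Optimal, $s<5/4$ | Optimal, $s\ge5/4$ |
|---|---|---|---|
| Average sample size needed for error $K^{-1/2}$ | $K^{1/(2s)}/\log K$ | $K^{(5-4s)/(8s)}$ | $1$ |
| Smallest error at total cost $B$ | $(B\log B)^{-s/(2s+1)}$ | $B^{-4s/(4s+5)}$ | $B^{-1/2}$ |

### 4.4 Inference with nearly the precision of a census

A census would reveal $U$ and the population mean $\bar Z_v$ of each mark. In arm $a$, the one-step estimator of $\Psi$ would then have the score
$$\Phi_a^\circ=\sum_{v:a_v=a}\bar Z_v\,\partial_vF\{g(U)\}.$$
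For $\theta(1,0)$ this is the cluster mean of $(\kappa_0/\kappa_1)(Y-\eta)$ under treatment and of $\eta$ under control, the familiar doubly robust form. For an effect $\zeta$, combine these scores with the population means by the delta method, and write $\Phi^\circ_{\zeta,a}$ for the result. The census variance is
$$\Sigma_\zeta^\circ=\sum_a\frac{\mathrm{Var}(\Phi_{\zeta,a}^\circ\mid A=a)}{\Pr(A=a)}.$$

**Theorem 4.** *Let $s>5/4$ and $\iota>0$. There is a distribution with finite mean, depending only on $\iota$ and the model constants, with the following property. If the $n_i$ are drawn independently from it, then for every law in $\mathcal P$ and each mediation effect,*
$$\sqrt K(\widehat\zeta-\zeta)\overset d\to N(0,\Sigma_\zeta),\qquad\Sigma_\zeta\le\Sigma_\zeta^\circ+\iota,$$
*where $\widehat\zeta$ is based on (2). The within-arm empirical variances of the estimated scores give a consistent estimator of $\Sigma_\zeta$.*

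The design is explicit. Fix $\gamma\in(2,2s-1/2)$. For each $\ell$ above a threshold $\ell_0$, measure $4^\ell+1$ members with probability $2^{-\gamma\ell}$. Otherwise measure a fixed number $n_0$. This is a conventional equal allocation, supplemented by occasional large samples.

### 4.5 Finite clusters

The upper bounds do not rely on infinite populations. Suppose that the mediator is binary, that every cluster has $N\ge2$ members, and that sampling is without replacement. Let $U$ be the mean mediator of a member's $N-1$ peers. Interpret $\kappa_a$ as a density with respect to the uniform distribution $\mu_N$ on $\{0,1/(N-1),\dots,1\}$. Require the functions in Assumption 4 to be restrictions of functions in the Hölder ball, with overlap on this grid.

**Proposition 2.** *In this model the upper bounds of Theorems 2 and 3 hold, with each sample size truncated at $N$ and with constants that do not depend on $N$.*

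## 5. Discussion

When clusters are subsampled, the allocation of measurements determines whether mediation effects are identified and at what rate they can be estimated. Equal allocation, which is well suited to the total effect, loses a polynomial factor for all four mediation effects. A random minority of intensively measured clusters removes this loss.

The results have limits. Covariates and mediators are categorical, interference operates through the mean, and the procedures use $s$ and $\Gamma$. The lower bounds concern infinite clusters and sample sizes that do not depend on the data. Sequential sampling might improve on Theorem 3 when $s<5/4$. It cannot do so when $s\ge5/4$, because the $K^{-1/2}$ bound holds even under a census. Finally, the theory gives orders of magnitude, and we have not studied numerical performance with as few clusters as in Section 2.2.

## Supplementary Materials

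### Web Appendix A. Basic results

**A.1 Proof of Proposition 1.** Let $U$ be uniform on $[0,1]$ and $S\mid U\sim\mathrm{Bin}(n,U)$. Put $T_nh(S)=\mathbb E\{h(U)\mid S\}$, with adjoint $T_n^*\psi(u)=\mathbb E_u\psi(S)$. The beta posterior and the binomial factorial moments give
$$T_nu^j=\frac{(S+1)\cdots(S+j)}{(n+2)\cdots(n+j+1)},\qquad T_n^*\{S(S-1)\cdots(S-j+1)\}=n(n-1)\cdots(n-j+1)u^j .$$
So $T_n^*T_n$ is self-adjoint, does not raise degrees, and multiplies the coefficient of $u^j$ in a polynomial of degree $j$ by $\lambda_{n,j}$. Hence $T_n^*T_nP_j=\lambda_{n,j}P_j$. Writing $h_j=\langle h,P_j\rangle$, we obtain
$$\mathbb E\{T_nh(S)\,T_nh'(S)\}=\sum_j\lambda_{n,j}h_jh_j'\tag{4}$$
for any two square-integrable functions $h$ and $h'$.

The function $\widehat P_{n,j}=T_nP_j/\lambda_{n,j}$ is unbiased, and is unique by completeness of the binomial family. Its second-moment identity follows from (4). The bounds on $\lambda_{n,j}$ follow from $\log\{(1-y)/(1+y)\}\le-2y$ on $[0,1)$ and $\log\{(1-y)/(1+y)\}\ge-4y$ on $[0,1/2]$. ∎

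**A.2 Proof of Theorem 1(i) and (ii).** By Assumption 2, $\theta(1,0)=\mathbb E\,\eta\{X,M(0),U(0)\}$ and $\tau=\mathbb E\,\eta\{X,M(1),U(0)\}$. Assumption 3 factorizes the second expectation given $X$, and Assumption 1 gives the rest of (i). If the sample size has unbounded support, (1) identifies every Legendre coefficient of $g$, and hence $g$. This proves (ii). Part (iii) is proved in C.2. ∎

**A.3 Hölder functions.** Products and smooth transformations of functions with bounded Hölder norm again have bounded Hölder norm. Let $\Delta_\ell$ be the projection onto the degrees in $J_\ell$. If $\|\phi\|_{(s)}\lesssim1$, then
$$\|\phi-\Pi_k\phi\|\lesssim k^{-s},\qquad\|\Delta_\ell\phi\|\lesssim k_\ell^{-s},\qquad\|\phi\|_\infty\lesssim\|\phi\|^{2s/(2s+1)}.\tag{5}$$
The first two bounds follow from Jackson's theorem (DeVore and Lorentz, 1993). For the third, note that on any interval of length $t\le1$ the function $\phi$ is within $Ct^s$ of a polynomial of degree $\lceil s\rceil-1$. Equivalence of norms on such polynomials gives $\|\phi\|_\infty\lesssim t^{-1/2}\|\phi\|+t^s$. Now optimize over $t$.

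**A.4 The error of estimator (2).** In this subsection and in Web Appendix B, $O_p$ statements are uniform over $\mathcal P$, $K$ and $n$.

**Lemma 1.** *Suppose that the $\widetilde g^{(b)}$ are independent polynomials of degree below $k$ with mean $\Pi_kg$. Suppose also that, for positive numbers $K_\ell$ and all vector-valued $\phi\in L_2$,*
$$\mathrm{Var}\langle\widetilde g^{(b)},\phi\rangle\lesssim\sum_{\ell\le L}\|\Delta_\ell\phi\|^2/K_\ell.\tag{6}$$
*Put $\delta^2=(k')^{-2s}+\sum_{k_\ell\le k'}k_\ell/K_\ell$. Then*
$$\widehat\Psi-\Psi=O_p\bigg\{\Big(\sum_{\ell\le L}\frac{k_\ell^{-2s}}{K_\ell}\Big)^{1/2}+\sum_{\ell\le L}\frac{k_\ell^{1/2}}{K_\ell}+k^{-2s}+\delta^{(6s+2)/(2s+1)}\bigg\}.$$

*Proof.* Write $e=g-\widehat g$, $d=\Pi_kg-g$, $w_b=\widetilde g^{(b)}-\Pi_kg$ and $Q=\nabla^2F(\widehat g)$. The functions $e$, $\nabla F(\widehat g)$ and $Q$ have bounded Hölder norms. Substituting $\widetilde g^{(b)}-\widehat g=e+d+w_b$ into (2) gives
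$$\widehat\Psi-\Psi=\langle\nabla F(\widehat g),w_1\rangle+E_1+E_2+E_3+E_4,\tag{7}$$
where
$$\begin{aligned}E_1&=\int\{F(\widehat g)+\nabla F(\widehat g)^Te+\tfrac12e^TQe-F(g)\},&E_2&=\langle\nabla F(\widehat g)+Qe,d\rangle+\tfrac12\langle d,Qd\rangle,\\E_3&=\tfrac12\langle Q(e+d),w_2+w_3\rangle,&E_4&=\tfrac12\langle w_2,Qw_3\rangle.\end{aligned}$$

*Taylor remainder.* The Hölder ball is closed and convex in $L_2$ and contains $g$. Therefore $\mathbb E\|e\|^2\le\mathbb E\|\Pi_{k'}\widetilde g^{(0)}-g\|^2\lesssim\delta^2$, by (5) and (6). Taylor's theorem and (5) give
$$|E_1|\lesssim\|e\|_\infty\|e\|^2=O_p\{\delta^{(6s+2)/(2s+1)}\}.$$

*Truncation bias.* The function $d$ is orthogonal to all polynomials of degree below $k$, and $\|d\|\lesssim k^{-s}$. Applying (5) to $\nabla F(\widehat g)+Qe$ gives $|E_2|\lesssim k^{-2s}$.

*Linear terms.* Condition on $\widehat g$. The first term of (7) and $E_3$ have mean zero. For $\ell\le L$, both $\|\Delta_\ell\nabla F(\widehat g)\|$ and $\|\Delta_\ell Q(e+d)\|$ are $\lesssim k_\ell^{-s}$. By (6), both terms have variance $\lesssim\sum_\ell k_\ell^{-2s}/K_\ell$.

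*Quadratic term.* By (6), the covariance operators of $w_2$ and $w_3$ are dominated by $C\sum_\ell\Delta_\ell/K_\ell$. Multiplication by $Q$ is a bounded operator, and $\Delta_\ell$ has rank $\lesssim k_\ell$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, independence gives
$$\mathbb E(E_4^2\mid\widehat g)\lesssim\sum_{\ell,\ell'}\frac{\|\Delta_\ell Q\Delta_{\ell'}\|_{HS}^2}{K_\ell K_{\ell'}}\lesssim\sum_{\ell,\ell'}\frac{\min(k_\ell,k_{\ell'})}{K_\ell K_{\ell'}}\le\Big(\sum_\ell\frac{k_\ell^{1/2}}{K_\ell}\Big)^2 .$$
Markov's inequality completes the proof. ∎

### Web Appendix B. Upper bounds in Theorems 2 and 3

The effects lie in $[-1,1]$, so there is nothing to prove when the claimed rate is bounded below by a constant. We may therefore take $K$ large. We condition on the treatments, on the event that each arm contains at least $cK$ clusters. This event has probability at least $0.99$. We use folds of nearly equal size.

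The means and ratios of means in Theorem 1(i) have error $O_p(K^{-1/2})$, so it suffices to treat $\Psi$.

**B.1 A sufficient allocation.** Define
$$K_\ell^*=k^{4s}k_\ell^{1/4-2s}+k^{2s+1}k_\ell^{-1/2},\qquad 0\le\ell\le L .$$
Let $k'$ be the largest power of two not exceeding $k^{(4s+2)/(4s+3)}$. Suppose that (6) holds with $K_\ell=K_\ell^*$. Then
$$\sum_\ell\frac{k_\ell^{-2s}}{K^*_\ell}\le k^{-4s}\sum_\ell k_\ell^{-1/4}\lesssim k^{-4s},\qquad\sum_\ell\frac{k_\ell^{1/2}}{K^*_\ell}\le k^{-2s-1}\sum_\ell k_\ell\lesssim k^{-2s}.$$
Also $\delta^2\lesssim(k')^{-2s}+(k')^{3/2}k^{-2s-1}\lesssim(k')^{-2s}$. Since $s\ge1/2$,
$$\delta^{(6s+2)/(2s+1)}\lesssim k^{-2s(6s+2)/(4s+3)}\le k^{-2s}.$$
Lemma 1 therefore gives $\widehat\Psi-\Psi=O_p(k^{-2s})$. It remains to verify (6) with $K_\ell^*$ for each design.

**B.2 Equal sample sizes.** Let $k$ be the largest power of two not exceeding
$$c_0\min\{K^{1/(4s)},\,n,\,(n\log K)^{1/2}\},$$
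where $c_0\le1/2$ and $8sc_0^2\le1/2$. If there is none, the claimed rate is bounded below by a constant. By (1) and Proposition 1, (6) holds with $K_\ell=K\exp(-2k_\ell^2/n)$.

Put $y=(k_\ell/k)^2\le1$. Then $2k_\ell^2/n\le2c_0^2y\log K$. Also $y\log k\le\log k_\ell+1$, because $y\log(k/k_\ell)\le1$. Using $K\ge k^{4s}$,
$$K_\ell\ge K^{1-2c_0^2y}\ge k^{4s}k^{-8sc_0^2y}\ge k^{4s}\exp\{-(\log k_\ell+1)/2\}\gtrsim K_\ell^* .$$
The last step holds because $K_\ell^*\le2k^{4s}k_\ell^{-1/2}$ for $s\ge1/2$. Finally, $k^{-2s}$ has the order stated in Theorem 2. ∎

**B.3 Multilevel sample sizes.** Let $k$ be the largest power of two not exceeding
$$c_0\min\{K^{1/(4s)},\,(Kn)^{2/(4s+5)}\}.$$
If there is none, $K$ is bounded. Put $q_\ell=K_\ell^*/K$ for $\ell\le L$. Since $\sum_\ell K_\ell^*\lesssim k^{4s}$, these probabilities sum to at most one when $c_0$ is small.

The expected number of individuals measured is
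$$K+\sum_\ell K_\ell^*k_\ell^2\le K+C(k^{4s}+k^{2s+5/2}).$$
To see this, write $k_\ell^{9/4-2s}=k_\ell^{-1/4}k_\ell^{5/2-2s}$ and bound the last factor by $\max(1,k^{5/2-2s})$. For small $c_0$ and $n\ge2$, the total is at most $Kn$.

At level $\ell$, Proposition 1 gives $\lambda_{4^\ell,j}\ge\exp(-2)$ for $j\in J_\ell$. The level indicators in (3) are mutually exclusive, so (1) yields (6) with $K_\ell=Kq_\ell=K_\ell^*$. Finally, $k^{-2s}$ has the order stated in Theorem 3. ∎

### Web Appendix C. Lower bounds

We compare a null law with a mixture of alternatives, under each of which $\zeta$ differs from its null value by at least $\epsilon$. If the two observed-data laws are at total variation distance below $0.9$, the minimax error is at least $\epsilon/2$. Otherwise the estimator would give a test whose two error probabilities sum to at most $0.1$. We bound total variation by half the square root of the $\chi^2$ divergence, conditionally on the sample sizes.

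**C.1 A family of laws.** Let $I=[0.55,0.7]$. Fix an infinitely differentiable density $p_0$, supported in $[1/4,3/4]$ and equal to $3$ on $I$. Let $h$ be supported in $I$ and orthogonal to linear functions, with $\|h\|_{(s)}\le1/4$.

For each cluster, draw independently $U(0)\sim p_0$, $U(1)\sim1+h$ and $V\sim\text{Uniform}(0,1)$. For each member, draw independently a uniform $X$ and $D\,M(a)\sim\mathrm{Bin}\{D,U(a)\}$ for $a=0,1$. Set
$$Y(0,m,u)=0,\qquad Y(1,m,u)=m\,\mathbb I\Big[V\le\frac1{2\{1+h(u)\}}\Big].$$
These laws belong to $\mathcal P$ when $\Gamma$ is large enough. They have $\theta(0,0)=0$, $\theta(1,1)=1/4$, and
$$\theta(1,0)=\int\frac{u\,p_0}{2(1+h)},\qquad\tau=\int\frac{p_0}{4(1+h)} .$$
Use $1/(1+h)=1-h+h^2/(1+h)$ and the orthogonality of $h$. Relative to $h=0$, each effect changes by
$$\pm\frac32\int_I\omega\,\frac{h^2}{1+h},\qquad\omega(u)\in\{u,\ 1/2,\ u-1/2\}.$$
Since $\omega\ge0.05$ on $I$, every effect changes by at least $c\|h\|^2$.

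Control clusters carry no information about $h$. In a treated cluster, let $W$ be the indicator in $Y(1,m,u)$ evaluated at $u=U$. The pair $(U,W)$ has density $1/2$ on $W=1$ and $1/2+h$ on $W=0$. We may reveal $W$, after which $W$ and $S=D\sum_rM_{ir}$ are sufficient. The likelihood ratio of cluster $i$ against $h=0$ is
$$\Lambda_{i,h}=1+2\,\mathbb I(A_i=1,W=0)\,T_{Dn_i}h(S).$$
By (4), under $h=0$,
$$\mathbb E(\Lambda_{i,h}\Lambda_{i,h'})=1+2\pi\sum_j\lambda_{Dn_i,j}h_jh_j'.\tag{8}$$

**C.2 Bounded sample sizes.** Put $r=\lceil s\rceil$. Parameterize $I$ by $u=0.625+0.075\cos\varphi$ with $0^\circ\le\varphi\le180^\circ$. For $j_0\ge2$, let $k=j_0+2r+2$ and
$$h(u)=c_1k^{-s}\sin^{2r+1}(\varphi)\cos(k\varphi)\ \text{ on }I,\qquad h=0\ \text{ elsewhere}.$$

Each derivative in $u$ costs a factor of at most $Ck$ and at most two powers of $\sin\varphi$. The derivatives of order $i\le r$ therefore vanish at the endpoints of $I$ and are bounded by $Cc_1k^{i-s}$. Hence $\|h\|_{(s)}\le1/4$ for small $c_1$. Also $\|h\|^2\asymp c_1^2k^{-2s}$.

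If $p$ is a polynomial of degree below $j_0$, then $\sin^{2r+2}(\varphi)\,p(u)$ is a cosine polynomial of degree below $k$. It follows that $\int hp=0$, so $h_j=0$ for all $j<j_0$.

Suppose that all $n_i\le n$. If $j_0=Dn+1$, then (8) shows that $\Lambda_{i,h}=1$. This proves Theorem 1(iii) and gives the lower bound $cn^{-2s}$.

If instead $j_0=\lceil\{(Dn+1)\log K\}^{1/2}\rceil$, then $\lambda_{Dn_i,j}\le1/K$ for all $j\ge j_0$. By (8), the $\chi^2$ divergence for all $K$ clusters is at most $\exp(2\|h\|^2)-1\le\exp(1/8)-1$. This gives the lower bound $c(n\log K)^{-s}$.

**C.3 Bounded average sample size.** Fix a nonzero infinitely differentiable function, compactly supported in $(0,1)$ and orthogonal to linear functions. Divide $I$ into $k$ equal cells, and let $b_1,\dots,b_k$ be copies of this function rescaled horizontally to the cells. For $z\in\mathbb R^k$ put
$$h_z=c_1k^{-s}\sum_iz_ib_i .$$
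For sign vectors $\sigma\in\{-1,1\}^k$ and small $c_1$, the function $h_\sigma$ is admissible in C.1, and $\|h_\sigma\|^2\asymp k^{-2s}$. The antiderivative $\bar h_z(u)=\int_0^uh_z$ vanishes outside $I$ and at the endpoints of every cell. Hence $\|\bar h_z\|^2\lesssim k^{-2s-3}|z|^2$.

We next bound the information in one cluster. Write $h=h_z$. For an integer $n'\ge1$, put
$$G=\sum_{j=1}^{n'}\frac{h_j^2}{j(j+1)},\qquad f=\sum_{j=1}^{n'}\frac{h_jP_j}{j(j+1)} .$$
The Legendre equation gives $\int u(1-u)(df/du)^2=G$. Integration by parts and the Cauchy–Schwarz inequality give
$$G=\int hf=-\int\bar h\,\frac{df}{du}\le G^{1/2}\Big\{\int\frac{\bar h^2}{u(1-u)}\Big\}^{1/2}.$$
Proposition 1 implies $\lambda_{n',j}\le(n'+1)/\{j(j+1)\}$. Since $h_0=0$, we conclude that
$$\sum_j\lambda_{n',j}h_j^2\le(n'+1)G\lesssim n'k^{-2s-3}|z|^2.\tag{9}$$

Define a positive semidefinite matrix $H$ by
$$z^THz'=2\pi\sum_i\sum_j\lambda_{Dn_i,j}(h_z)_j(h_{z'})_j .$$
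If $\mathbb E\sum_in_i\le Kn$, then $\sum_in_i\le10Kn$ with probability at least $0.9$. On this event, (9) gives $\|H\|_{op}\lesssim Kn\,k^{-2s-3}$.

Mix uniformly over $\sigma$. With $\sigma'$ an independent copy, (8) and $\cosh y\le\exp(y^2/2)$ give
$$1+\chi^2\le\mathbb E\exp(\sigma^TH\sigma')\le\mathbb E\exp(|H\sigma|^2/2)\le\exp\{C(Kn)^2k^{-4s-5}\}.$$
Take $k=\lceil C_1(Kn)^{2/(4s+5)}\rceil$ with $C_1$ large enough that $\chi^2\le1$. The unconditional total variation distance is then at most $0.1+0.5$. The minimax error is therefore at least $ck^{-2s}\asymp(Kn)^{-4s/(4s+5)}$.

**C.4 The census bound.** Take $h=0$ in C.1, and replace the outcome by $Y(1,m,u)=m\,\mathbb I\{V\le1/2+tb(u)\}$. Here $b$ is a fixed, nonzero, infinitely differentiable function supported in $I$, with $0\le b\le1$. The NIE, NDE, SME and IME change respectively by
$$-2t\int ub,\qquad3t\int ub,\qquad t\int(u-\tfrac32)b,\qquad3t\int(\tfrac12-u)b .$$
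Each has magnitude at least $ct$. Even if $(U,W)$ is revealed, the $\chi^2$ divergence per cluster is at most $4t^2$. Taking $t=c_2K^{-1/2}$ with $c_2$ small gives the bound $cK^{-1/2}$ for every design. Together with C.2, C.3 and Web Appendix B, this proves Theorems 2 and 3. ∎

### Web Appendix D. Proof of Theorem 4

Use the design described after Theorem 4, with $\ell_0\ge1$ and $n_0>4^{\ell_0}$. Its mean is finite because $\gamma>2$. In (3), merge the blocks $J_0,\dots,J_{\ell_0}$ into one base block. This block is estimated from the clusters assigned the base size $n_0$, an event of probability $q=1-\sum_{\ell>\ell_0}2^{-\gamma\ell}$.

Give folds 0, 2 and 3 a fixed fraction $\alpha$ of each arm, and compute the simple means on fold 1. Condition on the treatments. As in B.3, (6) holds with $K_\ell=Kk_\ell^{-\gamma}$, with constants that now depend on $\alpha$.

*Remainders.* Since $2\gamma+1<4s$, we can choose $k$ with $K^{1/(4s)}\ll k\ll K^{1/(2\gamma+1)}$. Take $k'\asymp K^{1/(4s+1/2)}$. In (7),
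$$|E_2|\lesssim k^{-2s}=o(K^{-1/2}),\qquad E_4=O_p(k^{\gamma+1/2}/K)=o_p(K^{-1/2}).$$
Next, $\delta^2\lesssim(k')^{-2s}+(k')^{1+\gamma}/K\lesssim(k')^{-2s}$. Hence $E_1=o_p(K^{-1/2})$, because
$$\frac{s(6s+2)}{(4s+1/2)(2s+1)}>\frac12\quad\text{for }s>\frac12 .$$
Both $E_3$ and $\langle\nabla F(\widehat g)-\nabla F(g),w_1\rangle$ have conditional mean zero and conditional variance at most a constant times
$$K^{-1}\sum_\ell k_\ell^\gamma\min\{k_\ell^{-2s},\ \|e\|^2+\|d\|^2\}.$$
This is $o_p(K^{-1})$ by dominated convergence, since $\gamma<2s$. Thus
$$\widehat\Psi-\Psi=\langle\nabla F(g),w_1\rangle+o_p(K^{-1/2}).$$

*Normality.* Put $\phi_v=\partial_vF(g)$. The leading term is the sum, over the two arms, of centered averages of independent and identically distributed scores. These scores are the truncations at level $L$ of
$$\Phi_a=\sum_{v:a_v=a}\bigg\{\frac{\mathbb I(\text{base})}q\sum_{j<k_{\ell_0}}\langle\phi_v,P_j\rangle t_{ivj}+\sum_{\ell>\ell_0}\frac{\mathbb I(\text{level }\ell)}{2^{-\gamma\ell}}\sum_{j\in J_\ell}\langle\phi_v,P_j\rangle t_{ivj}\bigg\}.$$
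By (1) and (5), the levels above any $\ell_1\ge\ell_0$ contribute a second moment of at most $C\sum_{\ell>\ell_1}k_\ell^{\gamma-2s}$. So $\Phi_a\in L_2$, and the truncation is negligible. The central limit theorem and the delta method give normality, with
$$\Sigma_\zeta=\sum_a\frac{\mathrm{Var}(\Phi_{\zeta,a}\mid A=a)}{(1-3\alpha)\Pr(A=a)} ,$$
where $\Phi_{\zeta,a}$ combines the scores $\Phi_a$ and the within-cluster sample means.

The dominated convergence bound above also shows that replacing $g$ by $\widehat g$ changes the scores by $o_p(1)$ in conditional mean square. The delta-method coefficients are estimated consistently. Hence the empirical variances are consistent.

*Comparison with a census.* As $\ell_0\to\infty$, three things happen uniformly over $\mathcal P$: $q\to1$, the second part of $\Phi_a$ tends to zero in $L_2$, and $\|\phi_v-\Pi_{k_{\ell_0}}\phi_v\|\to0$.

Now fix $\ell_0$. The unbiased estimator of $u^j$ is a ratio of falling factorials, so $\widehat P_{n,j}(S)=P_j(S/n)+O(1/n)$ for each fixed $j$. As $n_0\to\infty$, the base scores $t_{ivj}$ therefore converge to $\bar Z_vP_j(U)$ in $L_2$, uniformly over $\mathcal P$. The base sample means likewise converge to the population means.

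The census scores and the delta-method coefficients are uniformly bounded. Choosing $\alpha$ small, then $\ell_0$ large, then $n_0$ large gives $\Sigma_\zeta\le\Sigma_\zeta^\circ+\iota$. ∎

### Web Appendix E. Proof of Proposition 2

Replace Lebesgue measure by $\mu_N$, and the Legendre polynomials by the orthonormal polynomials of $\mu_N$. These have degrees at most $N'=N-1$, and higher degrees are omitted. We check the two inputs to Lemma 1 and Web Appendix B, namely (1) and (5).

Given a sampled member, the other $n'=n_i-1$ sampled members form a simple random sample of that member's peers. Their mediator total $S$ is hypergeometric given the peer total $C'=N'U$. Under $U\sim\mu_N$, the pair $(S,C')$ consists of two partial sums of a Pólya urn sequence. Therefore
$$\mathbb E\{(C'+1)\cdots(C'+j)\mid S\}=(S+1)\cdots(S+j)\,\frac{(N'+2)\cdots(N'+j+1)}{(n'+2)\cdots(n'+j+1)},$$
$$\mathbb E\{S\cdots(S-j+1)\mid C'\}=C'\cdots(C'-j+1)\,\frac{n'\cdots(n'-j+1)}{N'\cdots(N'-j+1)}.$$
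The argument of A.1 now gives the eigenvalues $\lambda_{n',j}/\lambda_{N',j}$. These are at least $\lambda_{n',j}$, and equal one when the whole cluster is measured. So (1) holds with eigenvalues at least as large as those used in Web Appendix B, including when a sample size is truncated at $N$.

Jackson's theorem is a uniform bound, so the first two inequalities in (5) hold in $L_2(\mu_N)$. For the third, take the supremum over the grid. When $tN$ exceeds a constant, the norm equivalence in A.3 holds for equally spaced points, uniformly in their number. Otherwise $\|\phi\|_\infty\le N^{1/2}\|\phi\|\lesssim t^{-1/2}\|\phi\|$. The remaining arguments are unchanged, and no constant depends on $N$. ∎
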